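# Tensor Ring Completion without Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Liu, Liu and Zhu proposed to complete a $d$-order tensor of size $n\times\dots\times n$ and tensor ring (TR) rank $[r,\dots,r]$ by minimizing a sum of nuclear norms of balanced unfoldings. Their sampling bound is $O(r^2n^{\lceil d/2\rceil}\ln^7 n^{\lceil d/2\rceil})$. We prove that the same program succeeds with $O(\mu r^2n^{\lceil d/2\rceil})$ samples, under standard incoherence $\mu$ and a mild upper bound on the rank. The constant depends on neither the order nor the condition number. We also prove a matching lower bound. For odd $d$ the threshold is sharp and equals $\mu r^2n^{\lceil d/2\rceil}$. The new bound is below the information-theoretic limit for matrix completion of any one unfolding.

## 1. Introduction

Low-rank tensor completion asks how many entries of a multi-way array must be seen before the others can be computed. The answer depends on the decomposition that defines the rank. The TR decomposition [2] writes each entry as the trace of a product of small matrices, so every unfolding along the ring has low rank. This led Yu et al. [3] and Huang et al. [1] to minimize a sum of nuclear norms of such unfoldings. The main theorem of [1] asks for $O(r^2n^{\lceil d/2\rceil}\ln^7 n^{\lceil d/2\rceil})$ random entries under a strong incoherence condition.

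Matrix completion theory reduces the number of logarithms. For an $n\times n$ matrix of rank $r$ and coherence $\mu$, Chen [4] proved the bound $O(\mu rn\ln^2n)$, and Ding and Chen [5] proved $O(\mu rn\ln n\ln(2\mu r))$. Hariri [6] and Yan et al. [7] recently reached $O(\mu rn\ln n)$. Applied to the TR unfoldings, this gives $O(\mu r^2n^{\lceil d/2\rceil}\ln n^d)$, the best earlier bound we know for the program. No matrix result can remove the last logarithm, because every row has to be sampled [8]. For Gaussian measurements, moreover, a sum of norms is known to be no better in order than its best term [9, 10].

Other polynomial-time methods recover incoherent tensors exactly from $n^{d/2}\operatorname{polylog}(n)$ entries when the rank and condition number are fixed. They cover orthogonal and Tucker tensors of order three [11, 12] and tensor trains [13]. Stephan and Zhu [14] use $O(n^{d/2})$ entries but obtain only weak recovery. Barak and Moitra [15] give evidence that the exponent $d/2$ is a barrier for efficient noise-tolerant methods. Fewer entries suffice when running time is ignored [16, 17].

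In this paper we determine the sample complexity of the program in [1].

- For even $d$ it is $\Theta(\mu r^2n^{d/2})$. This is smaller than every published polynomial-time guarantee that we know for exact recovery of incoherent TR tensors.
- For odd $d$ it is $(1+o(1))\mu r^2n^{(d+1)/2}$. At fixed rank the methods above have a smaller exponent, and our lower bound shows that the program cannot match them.

The reason for the gain is that the error caused by empty rows of one unfolding has small spectral norm in another unfolding. Only a very small subspace then needs an exact dual certificate.

We borrow several tools. The golfing scheme is due to Gross [18], and its row and column norms come from Chen [4]. Splitting the tensor space by mode projections follows Yuan and Zhang [16]. Damping heavy rows is in the spirit of [19, 20]. The main probabilistic inputs are the nonbacktracking estimates of [21] and the matrix Efron–Stein inequality of [22].

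Section 2 fixes notation and Section 3 states the results. Section 4 derives the upper bound from two lemmas, which are proved in the appendices. Section 5 proves the lower bound and treats random tensor rings. Section 6 concludes.

## 2. Notations and Preliminaries

### 2.1. Notations

Let $\mathcal T\in\mathbb R^{n_1\times\dots\times n_d}$ be nonzero, with $d\ge3$ and all $n_k\ge2$. Put
$$N=\prod_k n_k,\qquad L=\ln N,\qquad J=\lceil L\rceil,\qquad l=\lceil d/2\rceil .$$
The spectral, nuclear, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The identity is $\mathbf I$. The dilation of a matrix $X$ is $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

For a set $I$ of modes, let $n_I=\prod_{k\in I}n_k$, and let $X_I$ be the $n_I\times n_{I^c}$ unfolding of a tensor $\mathcal X$. Let $P_I$ be the orthogonal projection onto the column space of $T_I$, and let $\lambda_I$ be its largest diagonal entry. An *arc* is a nonempty proper set of cyclically consecutive modes.

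For $1\le i\le l$, unfolding $i$ has row modes $A_i=\{i,\dots,i+l-1\}$ and column modes $B_i=A_i^c$. Its spectral and nuclear norms are written $\|\cdot\|_{(i)}$ and $\|\cdot\|_{*,i}$. If $T_{A_i}=U\Sigma V^T$ is a compact SVD, we set
$$E_i=UV^T,\qquad \mathscr N_iX=(\mathbf I-P_{A_i})X(\mathbf I-P_{B_i}).$$
Matrices are identified with tensors through the unfolding in use.

The operator $\mathscr P_\Omega$ sets the entries outside $\Omega$ to zero. We write $\Omega\sim\mathrm{Ber}(p)$ if each entry belongs to $\Omega$ independently with probability $p$.

### 2.2. Tensor Ring Decomposition

A tensor of TR rank $[r,\dots,r]$ has entries $\operatorname{tr}(G^{(1)}_{j_1}\cdots G^{(d)}_{j_d})$, where the slices $G^{(k)}_j$ are $r\times r$ matrices. Let $\mathbf G^{(k)}$ be the $n_k\times r^2$ matrix whose rows are the vectorized slices.

For an arc $I$, let $M_I$ be the $n_I\times r^2$ matrix whose rows are the vectorized products of slices along $I$, divided by $r^{(|I|-1)/2}$. Expanding the products gives
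$$M_I=\Big(\bigotimes_{k\in I}\mathbf G^{(k)}\Big)\mathbf C_I,\qquad T_I=r^{(d-2)/2}M_I\,\Pi\,M_{I^c}^T. \tag{1}$$
Here $\Pi$ is a permutation matrix. The columns of $\mathbf C_I$ are normalized indicators of disjoint sets of size $r^{|I|-1}$, so they are orthonormal. In particular $T_I$ has rank at most $r^2$.

## 3. Main Result

Let $n_1=\dots=n_d=n$, and let $\Omega$ be a uniformly random set of $m$ entries. The balanced program of [1] is
$$\min_{\mathcal X}\ \sum_{i=1}^{l}w_i\|\mathcal X\|_{*,i}\quad\text{s.t.}\quad\mathscr P_\Omega\mathcal X=\mathscr P_\Omega\mathcal T, \tag{2}$$
where $w_i\ge0$ and $\sum_iw_i=1$.

**Definition 1 (Standard TR incoherence).** A tensor of TR rank $[r,\dots,r]$ is *$\mu$-incoherent* if $\lambda_I\le\mu r^2/n^{|I|}$ for every arc $I$ contained in some $A_i$ or $B_i$.

The strong incoherence inequalities in [1, Lemma 2], with largest parameter $\mu'$, imply this condition with $\mu=1+\mu'/r$. Only the diagonal cases of the first two are needed.

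Put $\rho=\mu r^2/n^{\lfloor d/2\rfloor}$ and
$$\theta=\begin{cases}\mu r^2/n^{\lfloor l/2\rfloor},&d\text{ even},\\ \max\{\mu r^2/n^{\lfloor l/2\rfloor},\,1/n\},&d\text{ odd}.\end{cases}$$

**Theorem 1 (Tensor ring completion).** There is an absolute constant $C_0$, and for each $\varepsilon\in(0,1]$ a constant $c_\varepsilon>0$ depending only on $\varepsilon$, such that the following holds. Let $\mathcal T$ be $\mu$-incoherent, let all $w_i\ge L^{-2}$, and assume
$$\theta L^7\le c_\varepsilon. \tag{3}$$
Then $\mathcal T$ is the unique solution of (2) with probability at least $1-N^{-3}$, provided that
$$m\ge\Gamma\,\mu r^2n^{\lceil d/2\rceil}. \tag{4}$$
Here one may take

- (a) $\Gamma=1+\varepsilon$ if $d$ is odd;
- (b) $\Gamma=C_0$ if $d$ is even;
- (c) $\Gamma=4(1+\varepsilon)$ if $d$ is even and $\|E_i\|_\infty\le c_\varepsilon\rho/\sqrt L$ for all $i$.

Equal weights are always admissible. Nothing is assumed about the nonzero singular values. The extra condition in (c) is mild, since $\|E_i\|_\infty\le\rho$ always holds.

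**Theorem 2 (Lower bound).** Let $r,\mu$ be positive integers, let $r'$ be the least power of two with $r'\ge r$, and let $\mu rr'$ divide $n$. There is a $\mu$-incoherent tensor $\mathcal T$ of TR rank $[r,\dots,r]$ with the following property. If $0<\varepsilon<1$ and
$$m\le(1-\varepsilon)\mu r^2n^{\lceil d/2\rceil},$$
then, with probability at least $1-\exp(-\varepsilon^2n^l/(2\mu))$, no choice of weights makes $\mathcal T$ a solution of (2).

*Several unfoldings are necessary.* A single nuclear norm cannot recover a nonzero row that contains no sample. For fixed $d$ and an unfolding without zero rows, it therefore needs $(1-o(1))n^l\ln n^l$ samples, by the coupon collector bound. For fixed $\mu$ and $r$, Theorem 1 gives exact recovery while a constant fraction of the rows of every unfolding is unobserved.

*The range of ranks.* For fixed $d\ge7$, bounded $\mu$ and large $n$, condition (3) covers the whole range $r^2\le n$ considered in [1], and larger ranks too. For $3\le d\le6$ it requires $\mu r^2\lesssim n/\ln^7n$. Outside this range we do not improve on the matrix bound of [6].

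Some restriction of this kind is needed. Take $d=4$ and $\mathcal T=u\circ\mathbf 1\circ u\circ\mathbf 1$, where $u$ is the indicator of $s$ coordinates. Then $r=1$, $\mu=n/s$ and $\theta=1/s$. With $m=\Gamma\mu n^2$, a mode-2 slice receives $\Gamma s$ nonzero samples on average. If $\Gamma s\le\frac12\ln n$, some slice receives none with high probability, and its sign is undetermined.

## 4. Architecture of the Proof

The two lemmas of this section allow unequal sizes $n_k$ and arbitrary bipartitions of the modes. In them, $0<\alpha\le\rho\le1$ and $\theta>0$ are free parameters.

Fix two unfoldings $i,j$. Write $A=A_i$, $B=B_i$, $E=E_i$, and assume $\lambda_A\le\alpha$ and $\lambda_B\le\rho$. Unfolding $j$ cuts $A$ and $B$ into the cells
$$A'=A\cap A_j,\quad A''=A\cap B_j,\quad B'=B\cap A_j,\quad B''=B\cap B_j.$$
Call a cell $I$ *good* if it is nonempty, $\lambda_I\le\theta$ and $\alpha n_I\le\theta$. We call the pair $(i,j)$

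- *long* if $A'$ and $A''$ are good and $\alpha\le\theta\rho$;
- *square* if all four cells are good and $\alpha=\rho$.

Let $Q_A=(\mathbf I-P_{A'})\otimes(\mathbf I-P_{A''})$. Define $Q_B$ in the same way for a square pair, and set $Q_B=0$ for a long pair. Put $F_A=\mathbf I-Q_A-P_A$ and $F_B=\mathbf I-Q_B$. In unfolding $i$, define
$$\mathscr QX=Q_AXP_B+P_AXQ_B,\qquad\mathscr SX=F_AXP_B+P_AXF_B. \tag{5}$$

**Lemma 1 (Splitting).** For a long or square pair, the following hold.

1. $\mathscr N_i,\mathscr Q,\mathscr S$ are mutually orthogonal projections whose sum is the identity, and $\mathscr N_j\mathscr Q=\mathscr Q$.
2. $\|Q_AX\|_{(j)}\le\|X\|_{(j)}$ and $\|XQ_B\|_{(j)}\le\|X\|_{(j)}$.
3. Each term of $\mathscr S$ has the form $X\mapsto FXG$, where $F,G$ are orthogonal projections whose largest diagonal entries $f,g$ satisfy $fg\le2\theta\rho$. The diagonal of $F_A$ is at most $2\theta$. For a square pair, so is that of $F_B$.

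Thus the $\mathscr Q$ component, which a matrix certificate would have to match exactly, is penalized by the nuclear norm of unfolding $j$.

**Lemma 2 (Dual certificate).** Assume (3), and let $\Omega\sim\mathrm{Ber}(p)$ with $\Gamma\rho\le p\le1$. Suppose that one of the following holds:

- (a) the pair is long and $\Gamma=1+\varepsilon$;
- (b) the pair is square and $\Gamma=C_0$;
- (c) the pair is square, $\|E\|_\infty\le c_\varepsilon\rho/\sqrt L$ and $\Gamma=4(1+\varepsilon)$.

Put $q=\varepsilon\rho/(2J)$ and $\gamma=\varepsilon/(64L^2)$. With probability at least $1-N^{-5}$,
$$\|\mathscr P_\Omega\mathscr SX\|_F^2\ge\tfrac q2\|\mathscr SX\|_F^2\quad\text{for all }X, \tag{6}$$
and some $Y$ supported on $\Omega$ satisfies
$$\|\mathscr N_i(Y-E)\|_{(i)}\le1-\tfrac{\varepsilon}{12},\qquad\|\mathscr Q(Y-E)\|_{(j)}\le\gamma,\qquad\|\mathscr S(Y-E)\|_F\le\gamma\sqrt{q/2}. \tag{7}$$

**Proof of Theorem 1.** Take $\rho,\theta$ as in Section 3, $\alpha=\mu r^2/n^l$ and $k=\lfloor l/2\rfloor$. For each $i$, one of $i\pm k$ lies in $\{1,\dots,l\}$. Call it $j(i)$.

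The cells $A',A''$ are arcs with $l-k$ and $k$ modes. For even $d$, the cells $B',B''$ are arcs with $k$ and $l-k$ modes. These cells are good by Definition 1. So $(i,j(i))$ is square for even $d$. It is long for odd $d$, because then $\alpha=\rho/n\le\theta\rho$.

First let $\Omega\sim\mathrm{Ber}(m/N)$. By (4), $m/N\ge\Gamma\rho$. Suppose the conclusion of Lemma 2 holds for all $l$ pairs. Let $\mathscr P_\Omega\Delta=0$, and put $s_i=\|\mathscr N_i\Delta\|_{*,i}$.

Fix $i$ and $j=j(i)$. Lemma 1 gives $\|\mathscr Q\Delta\|_F\le\|\mathscr N_j\Delta\|_F\le s_j$. Since $\mathscr P_\Omega\mathscr S\Delta=-\mathscr P_\Omega(\mathscr N_i+\mathscr Q)\Delta$, inequality (6) gives
$$\|\mathscr S\Delta\|_F\le\sqrt{2/q}\,(s_i+s_j). \tag{8}$$
In particular, $s_i=s_j=0$ forces $\Delta=0$.

We have $\langle Y,\Delta\rangle=0$. Lemma 1, (7) and (8) therefore yield
$$\begin{aligned}|\langle E_i,\Delta\rangle|&\le|\langle\mathscr N_i(Y-E),\mathscr N_i\Delta\rangle|+|\langle\mathscr Q(Y-E),\mathscr N_j\Delta\rangle|+|\langle\mathscr S(Y-E),\mathscr S\Delta\rangle|\\&\le(1-\tfrac{\varepsilon}{12})s_i+\gamma s_j+\gamma(s_i+s_j)\\&\le(1-\tfrac{\varepsilon}{16})s_i+\tfrac{\varepsilon}{32L^2}s_j.\end{aligned}$$
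The subgradient inequality for the nuclear norm is $\|\mathcal T+\Delta\|_{*,i}\ge\|\mathcal T\|_{*,i}+\langle E_i,\Delta\rangle+s_i$. Hence passing from $\mathcal T$ to $\mathcal T+\Delta$ increases the objective by at least
$$\frac{\varepsilon}{16}\sum_iw_is_i-\frac{\varepsilon}{32L^2}\max_is_i\ \ge\ \frac{\varepsilon}{32}\sum_iw_is_i,$$
where we used $w_i\ge L^{-2}$. This is positive unless $\Delta=0$.

Finally, recovery is preserved when $\Omega$ grows, and a binomial variable with integer mean $m$ has median $m$. So the failure probability for a uniform set of $m$ entries is at most $2lN^{-5}\le N^{-3}$. ∎

## 5. Phase Transition

Below the threshold, filling the missing entries with zeros gives a smaller objective than $\mathcal T$ does.

**Lemma 3.** Suppose every $T_{A_i}$ has at most $s$ nonzero columns and $\|\mathcal T\|_{*,i}^2\ge R\|\mathcal T\|_F^2$. Suppose also that $\|\mathcal T\|_\infty^2\le\beta\|\mathcal T\|_F^2$ and $m/N\le(1-\varepsilon)R/s$. Then, with probability at least $1-\exp(-\varepsilon^2R/(2s\beta))$, we have $\|\mathscr P_\Omega\mathcal T\|_{*,i}<\|\mathcal T\|_{*,i}$ for all $i$.

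**Proof.** The ratio $X=\|\mathscr P_\Omega\mathcal T\|_F^2/\|\mathcal T\|_F^2$ is a sum of $m$ draws without replacement from numbers in $[0,\beta]$. Its mean is $m/N$. Bernstein's inequality applies by [23, Theorem 4] and gives $X<R/s$ with the stated probability. Each unfolding of $\mathscr P_\Omega\mathcal T$ has rank at most $s$, so $\|\mathscr P_\Omega\mathcal T\|_{*,i}^2\le sX\|\mathcal T\|_F^2<R\|\mathcal T\|_F^2$. ∎

### 5.1. Proof of Theorem 2

Take $r$ columns of a Hadamard matrix of order $r'$, and let $v_1,\dots,v_{r'}\in\{\pm1\}^r$ be the resulting rows. With $S$ the cyclic shift on $\mathbb R^r$, consider the $rr'$ orthogonal matrices $\operatorname{diag}(v_a)S^t$, $0\le t<r$.

Put $n'_k=n/\mu$ for $k\in\{\lfloor d/2\rfloor,d\}$ and $n'_k=n$ otherwise. Each $A_i$ and each $B_i$ contains exactly one of these two special modes. Let the first $n'_k$ slices of core $k$ run equally often through the matrices above, scaled by $\sqrt{r/n'_k}$. Let the other slices be zero.

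The columns of $\mathbf G^{(k)}$ have unit norm. Columns belonging to different shifts have disjoint supports, and those belonging to the same shift are orthogonal by the Hadamard property. By (1), every $M_I$ has orthonormal columns. A product of orthogonal matrices is orthogonal, so each nonzero row of $M_I$ has squared norm $r^2/\prod_{k\in I}n'_k$.

Hence $\mathcal T$ is $\mu$-incoherent, and each unfolding has $r^2$ equal nonzero singular values. Lemma 3 applies with
$$R=r^2,\qquad s=n^{d-l}/\mu,\qquad\beta=\lambda_{A_i}\lambda_{B_i}/r^2=\mu^2r^2/N.$$
The tensor $\mathscr P_\Omega\mathcal T$ is feasible for (2), so the theorem follows. ∎

### 5.2. Exact Recovery for Random Tensor Rings

The synthetic experiments of [1] use Gaussian cores. For this model the transition can be located analytically.

**Corollary 1.** Fix $d\ge3$, positive weights and $\varepsilon\in(0,1)$. Let the cores have i.i.d. centered Gaussian entries, and let $n\to\infty$ with $\ln n=o(r)$ and $r^2\ln^7n=o(n)$. With probability tending to one, program (2)

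- fails if $m\le(1-\varepsilon)r^2n^l$;
- succeeds if $d$ is odd and $m\ge(1+\varepsilon)r^2n^l$;
- succeeds if $d$ is even and $m\ge(4+\varepsilon)r^2n^l$.

**Proof.** Scale the variance to $1/n$. All statements below hold with probability tending to one.

The singular values of $\mathbf G^{(k)}$ lie within $2r/\sqrt n$ of $1$ [24, Theorem II.13]. By (1), the $r^2$ nonzero singular values of each $M_I$, and of $\widehat T=r^{-(d-2)/2}T_{A_i}$, are $1+O(r/\sqrt n)$.

For a fixed matrix $M\ne0$ and a Gaussian slice $G$, the ratio $n\|MG\|_F^2/(r\|M\|_F^2)$ is a convex combination of $\chi^2_r/r$ variables. It differs from $1$ by more than $t\in(0,1)$ with probability at most $2e^{-rt^2/8}$. Take $t=(L/r)^{1/4}$ and a union bound over all products along arcs. Every row of $M_I$ then has squared norm $(1+o(1))r^2/n^{|I|}$. So we may take $\mu=1+o(1)$.

Given the first $d-1$ cores, each entry of $\mathcal T$ is Gaussian with variance $(1+o(1))r^d/N$. Thus $\|\widehat T\|_\infty=O(r\sqrt{L/N})$. Lemma 3 with $R=(1-o(1))r^2$, $s=n^{d-l}$ and $\beta=O(L/N)$ gives the failure claim. Theorem 1(a) gives the claim for odd $d$.

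For even $d$, the matrix $E_i-\widehat T=P_{A_i}(E_i-\widehat T)P_{B_i}$ has spectral norm $O(r/\sqrt n)$. Its entries are therefore $O(\rho r/\sqrt n)$, and
$$\|E_i\|_\infty=O\big(\rho\sqrt L/r+\rho r/\sqrt n\big)=o(\rho/\sqrt L).$$
Theorem 1(c) applies. ∎

## 6. Conclusion

Under (3), the balanced TR nuclear norm program has worst-case sample complexity of order $\mu r^2n^{\lceil d/2\rceil}$, with leading constant $1$ for odd $d$. The logarithm of matrix completion disappears because crossing unfoldings control each other's unobserved rows. For even $d$ and the Gaussian cores of Corollary 1, the leading constant lies between $1$ and $4$. Its exact value, and the best power of $L$ in (3), remain open.

## Appendix A. Proof of Lemma 1

Let $I\subset I'$ be nonempty sets of modes. Applying $P_I$ to the modes in $I$ fixes $\mathcal T$, so it fixes every column of $T_{I'}$. Hence
$$P_{I'}\preceq P_I\otimes\mathbf I. \tag{9}$$
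It follows that $Q_AP_A=0$ and $Q_BP_B=0$, so $F_A$ and $F_B$ are orthogonal projections. The identity
$$X-\mathscr N_iX=(Q_A+F_A)XP_B+P_AX(Q_B+F_B)$$
gives the orthogonal decomposition.

A tensor $Q_AX$ is annihilated by $P_{A'}$ and by $P_{A''}$. Since $A'\subset A_j$ and $A''\subset B_j$, (9) shows that it is annihilated by $P_{A_j}$ and by $P_{B_j}$. So $\mathscr N_j$ fixes it. The same holds for $XQ_B$, which proves part 1.

In unfolding $j$, the map $Q_A$ multiplies by one orthogonal projection on the left and another on the right. So does $Q_B$, unless it is zero. This proves part 2.

Finally, $F_A\preceq\mathbf I-Q_A\preceq P_{A'}\otimes\mathbf I+\mathbf I\otimes P_{A''}$, so the diagonal of $F_A$ is at most $2\theta$. For a square pair the same holds for $F_B$. For a long pair, $F_B=\mathbf I$ and $\lambda_A\le\theta\rho$. Part 3 follows. ∎

We also record how unfolding $j$ is expressed through unfolding $i$. Split a row index as $a=(a',a'')$ and put $K_a=e_{a'}e_{a''}^T$. Let $\operatorname{mat}$ reshape vectors in $\mathbb R^{n_B}$ into $n_{B'}\times n_{B''}$ matrices, with $n_\emptyset=1$. Then
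$$\|X\|_{(j)}=\Big\|\sum_aK_a\otimes\operatorname{mat}(X^Te_a)\Big\|,\qquad\max\Big\{\Big\|\sum_aK_aK_a^T\Big\|,\Big\|\sum_aK_a^TK_a\Big\|\Big\}\le\frac\theta\alpha. \tag{10}$$
The inequality holds because the two sums equal $n_{A''}\mathbf I$ and $n_{A'}\mathbf I$.

## Appendix B. Concentration Inequalities

A good cell satisfies $\theta\ge\lambda_I\ge1/N$, so (3) implies $N\ge1/c_\varepsilon$. By decreasing $c_\varepsilon$, we may therefore assume from now on that $N$ is large in terms of $\varepsilon$.

**Lemma 4 (Matrix Bernstein inequality [25, Theorem 1.6]).** Let $S_k$ be independent centered matrices with both dimensions at most $N$. Suppose $\|S_k\|\le\beta$, and that $\sum\mathbb ES_kS_k^T$ and $\sum\mathbb ES_k^TS_k$ have norm at most $v$. Then
$$\Pr\Big(\Big\|\sum S_k\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2v+2\beta t/3}\Big).$$

Consequently
$$\Big\|\sum S_k\Big\|\le C(\sqrt{vL}+\beta L) \tag{11}$$
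with probability at least $1-N^{-10}$. By integrating the tail, (11) also holds in the moment norm $[\![X]\!]=(\mathbb E\|X\|^{2J})^{1/(2J)}$. For vectors one may take $v=\sum\mathbb E\|S_k\|^2$.

If instead $0\preceq S_k\preceq\beta\mathbf I$ and $\|\sum\mathbb ES_k\|\le u$, then centering gives, with the same probability,
$$\Big\|\sum S_k\Big\|\le u+C(\sqrt{u\beta L}+\beta L). \tag{12}$$

**Lemma 5 (Benaych-Georges, Bordenave and Knowles [21]).** Let $H$ be a real symmetric $\nu\times\nu$ matrix with independent centered entries on and above the diagonal. Assume
$$\sum_t\mathbb EH_{st}^2\le1,\qquad\mathbb EH_{st}^2\le\nu^{-1/2},\qquad|H_{st}|\le\zeta,\qquad\nu^{-1/30}\le\zeta\le\tfrac12.$$
Define the nonbacktracking matrix by $\mathsf B_{(s,t),(s',t')}=H_{s't'}1_{t=s'}1_{s\ne t'}$.

1. The spectral radius of $\mathsf B$ is less than $2$ with probability at least $1-C\nu^{3-c/\zeta}$.
2. For $x\ge0$, $\Pr(\|H\|\ge2+C\zeta\sqrt{\ln\nu}+x)\le2e^{-cx^2/\zeta^2}$.
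3. A real $x>\zeta$ is an eigenvalue of $\mathsf B$ if and only if the following matrix is singular:
$$\Lambda(x)=\operatorname{diag}\Big(1+\sum_t\frac{H_{st}^2}{x^2-H_{st}^2}\Big)_s-\Big(\frac{xH_{st}}{x^2-H_{st}^2}\Big)_{s,t}.$$

These are Theorem 2.5, Theorem 2.6 with (2.4), and Lemma 4.1 of the arXiv version of [21], with their parameters set to $q=1/\zeta$ and $\kappa=\sqrt\nu$.

We apply the lemma to square pairs, with $\nu=n_A+n_B\in[\sqrt N,N]$. The largest cell has $n_I\ge\sqrt{\nu/2}$, so
$$\rho\le\theta\sqrt{2/\nu}\le\nu^{-1/2}. \tag{13}$$

**Lemma 6 (Matrix Efron–Stein inequality [22, Theorem 4.2]).** Let $X$ be a bounded, centered, symmetric matrix function of independent variables $\delta=(\delta_k)$. Let $X^{(k)}$ be obtained by resampling $\delta_k$, and put $\mathsf V=\frac12\sum_k\mathbb E[(X-X^{(k)})^2\mid\delta]$. For every integer $J\ge1$,
$$(\mathbb E\operatorname{tr}X^{2J})^{1/(2J)}\le\sqrt{2(2J-1)}\,(\mathbb E\operatorname{tr}\mathsf V^J)^{1/(2J)}.$$

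## Appendix C. One Round of Sampling

We work in unfolding $i$, with row index $a$ and column index $b$. Define
$$\|Z\|_\diamond=\max\Big\{\max_a\frac{\|Z^Te_a\|}{\sqrt\alpha},\ \max_b\frac{\|Ze_b\|}{\sqrt\rho},\ \frac{\|Z\|_\infty}{\sqrt{\alpha\rho}}\Big\}.$$
Since $\lambda_A\le\alpha$ and $\lambda_B\le\rho$, we have $\|E\|_\diamond\le1$.

**Lemma 7.** Let $\Omega\sim\mathrm{Ber}(q)$ for some $q$ with $\tau=\rho L/q\ge1$. Fix $Z$ and put $W=q^{-1}\mathscr P_\Omega Z-Z$. With probability at least $1-N^{-8}$,
$$\|W\|\le C\tau\|Z\|_\diamond,\qquad\|\mathscr QW\|_{(j)}+\|\mathscr SW\|_\diamond\le C\sqrt\theta\,\tau\|Z\|_\diamond,$$
and the operator $q^{-1}\mathscr S\mathscr P_\Omega\mathscr S-\mathscr S$ has norm at most $C\sqrt\theta\,\tau$ with respect to $\|\cdot\|_F$.

**Proof.** Assume $\|Z\|_\diamond=1$. The entries $W_{ab}$ are independent and centered, with
$$|W_{ab}|\le\frac{\sqrt{\alpha\rho}}q,\qquad\mathbb EW_{ab}^2\le\frac{\alpha\rho}q,\qquad\sum_b\mathbb EW_{ab}^2\le\frac\alpha q,\qquad\sum_a\mathbb EW_{ab}^2\le\frac\rho q.$$
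Let $FWG$ be a term of $\mathscr SW$, with $f,g$ as in Lemma 1. Then $\|Fe_a\|^2\le f$ and $\|F\|_\infty\le f\le1$, and likewise for $G$.

Each quantity in the table is a linear combination of the $W_{ab}$. The last two columns give valid parameters for Lemma 4. The second line uses (10) and $\alpha\le\theta$.

| Quantity | Coefficient of $W_{ab}$ | $v$ | $\beta$ |
|---|---|---|---|
| $W$ | $e_ae_b^T$ | $\rho/q$ | $\rho/q$ |
| $WP_B$ in unfolding $j$ | $K_a\otimes\operatorname{mat}(P_Be_b)$ | $\theta\rho/q$ | $\sqrt\theta\rho/q$ |
| row $a_0$ of $FWG/\sqrt\alpha$ | $F_{a_0a}Ge_b/\sqrt\alpha$ | $fg/q$ | $\sqrt{\rho fg}/q$ |
| column $b_0$ of $FWG/\sqrt\rho$ | $G_{bb_0}Fe_a/\sqrt\rho$ | $fg/q$ | $\sqrt{\alpha fg}/q$ |
| entry $(a_0,b_0)$ of $FWG/\sqrt{\alpha\rho}$ | $F_{a_0a}G_{bb_0}/\sqrt{\alpha\rho}$ | $fg/q$ | $fg/q$ |

By (11), the first quantity has norm at most $C\tau$. Since $fg\le2\theta\rho$, the others have norm at most $C\sqrt\theta\,\tau$. For a square pair, $P_AW$ is treated like $WP_B$, by transposition. Lemma 1(2) then bounds $\|\mathscr QW\|_{(j)}$.

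For the last claim, let $\delta_{ab}$ be the indicator of $(a,b)\in\Omega$, and view $u_{ab}=\mathscr S(e_ae_b^T)$ as a vector in $\mathbb R^N$. The operator equals $\sum(\delta_{ab}/q-1)u_{ab}u_{ab}^T$. We have $\|u_{ab}\|^2\le4\theta\rho$ and $\sum u_{ab}u_{ab}^T=\mathscr S$. So (11) applies with $v=\beta=4\theta\rho/q$.

A union bound over these $O(N)$ events finishes the proof. ∎

## Appendix D. The First Round

**Lemma 8.** There is an absolute constant $\sigma\in(0,\frac12]$ with the following property. In cases (a), (b), (c) of Lemma 2, let $p_0$ equal $(1+\varepsilon/2)\rho$, $\rho/\sigma^2$, $4(1+\varepsilon/2)\rho$, respectively. Let $\Omega_0\sim\mathrm{Ber}(p_0)$. With probability at least $1-N^{-7}$, there is $Y_0$ supported on $\Omega_0$ such that $W_0=Y_0-E$ satisfies
$$\|W_0\|\le1-\frac\varepsilon8,\qquad\|\mathscr QW_0\|_{(j)}+\|\mathscr SW_0\|_\diamond\le C\sqrt\theta\,L^{3/2}. \tag{14}$$

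**Proof in cases (a) and (c).** Take $Y_0=p_0^{-1}\mathscr P_{\Omega_0}E$. The second bound follows from Lemma 7, with $1\le\tau\le L$.

In case (a), let $R_a=W_0^Te_a$. The squared coordinates of $R_a$ are independent and at most $\alpha\rho/p_0^2\le\theta$. Their total mean is at most $\alpha/p_0\le\theta$. By (12), $\|R_a\|^2\le C_1\theta L$ for all $a$, except with probability $N^{-9}$. Here $C_1$ is absolute.

Now apply (12) to the independent matrices $R_aR_a^T1\{\|R_a\|^2\le C_1\theta L\}$. Their total mean is dominated by the diagonal matrix $\mathbb EW_0^TW_0\preceq(\rho/p_0)\mathbf I$. Hence
$$\|W_0\|^2\le\frac1{1+\varepsilon/2}+C\sqrt\theta L\le1-\frac\varepsilon4.$$

In case (c), let $H$ be the dilation of $\sqrt{p_0/\rho}\,W_0$. Its row variances are at most $1$, its entry variances are at most $\rho$, and $\|H\|_\infty\le\|E\|_\infty/\rho$. By (13), Lemma 5 applies with $\zeta=c'\varepsilon/\sqrt L$, for a small absolute $c'$ and $c_\varepsilon\le c'\varepsilon$. Part 2 gives $\|H\|\le2+\varepsilon/12$, except with probability $N^{-10}$. Since $\sqrt{\rho/p_0}\le\frac12(1-\varepsilon/6)$, we obtain $\|W_0\|\le1-\varepsilon/8$.

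**Proof in case (b).** The matrix $p_0^{-1}\mathscr P_{\Omega_0}E$ may now have rows of large norm. We damp them without introducing a bias. Write $p=p_0$. The constants $C$ below do not depend on $\sigma$.

*Step 1: construction.* Let $\delta_{ab}$ be the indicator of $(a,b)\in\Omega_0$, and put
$$h_{ab}=E_{ab}/p,\qquad z_{ab}=h_{ab}^2/\sigma^2,\qquad\xi_{ab}=1-(\delta_{ab}-p)z_{ab}.$$
Then $|h_{ab}|\le\sigma^2$ and $z_{ab}\le\sigma^2\le\frac14$. All row and column sums of $(pz_{ab})$ are at most $1$. Define
$$x_a=\prod_b\xi_{ab},\qquad y_b=\prod_a\xi_{ab},\qquad\phi_a=\sum_b\delta_{ab}z_{ab},\qquad\psi_b=\sum_a\delta_{ab}z_{ab}.$$
We have $0<x_a\le e^{1-\phi_a}$ and $\mathbb Ex_a=1$. Therefore
$$x_a\le e,\qquad(3+\phi_a)x_a^2\le3e^2,\qquad\mathbb E(x_a-1)^2\le\prod_b(1+pz_{ab}^2)-1\le2\sigma^2. \tag{15}$$
The same bounds hold for $y_b$ and $\psi_b$. Set
$$(Y_0)_{ab}=\delta_{ab}h_{ab}\,\frac{x_a}{\xi_{ab}}\,\frac{y_b}{\xi_{ab}}.$$
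The three random factors depend on disjoint sets of variables, so $\mathbb EY_0=E$.

Let $D_x=\operatorname{diag}(x_a)$ and $D_y=\operatorname{diag}(y_b)$. Then $Y_0=D_x\widetilde YD_y$, where
$$\widetilde Y_{ab}=\delta_{ab}h'_{ab},\qquad h'_{ab}=\frac{h_{ab}}{(1-(1-p)z_{ab})^2}.$$
Note that $|h'_{ab}|\le2|h_{ab}|$ and $|h'_{ab}-h_{ab}|\le4|h_{ab}|z_{ab}$.

*Step 2: the spectral norm.* Put $E'=\mathbb E\widetilde Y$ and $W'=\widetilde Y-E'$. Then
$$W_0=D_xW'D_y+D_x(E'-E)D_y+(D_x-\mathbf I)ED_y+E(D_y-\mathbf I). \tag{16}$$

Let $H$ be the dilation of $W'/(2\sigma)$. Its entries satisfy $H_{ab}^2\le(\delta_{ab}-p)^2z_{ab}$, and $pz_{ab}\le\rho$. By (13), Lemma 5 applies with $\zeta=\sigma$. For small enough $\sigma$, the spectral radius of $\mathsf B$ is less than $2$, except with probability $N^{-10}$.

On this event we argue as in [21, Proposition 4.2]. The symmetric matrix $\Lambda(x)$ is nonsingular for $x\ge2$ and tends to $\mathbf I$ as $x\to\infty$. Hence $\Lambda(2)\succ0$. We also have
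$$\Big|\frac{2H_{st}}{4-H_{st}^2}-\frac{H_{st}}2\Big|\le\frac{H_{st}^2}6,\qquad\frac{H_{st}^2}{4-H_{st}^2}\le\frac{H_{st}^2}3.$$
A symmetric matrix is dominated by the diagonal matrix of its absolute row sums. It follows that
$$H\preceq\operatorname{diag}\Big(2+\sum_tH_{st}^2\Big)_s\preceq\operatorname{diag}(3+\phi_a)\oplus\operatorname{diag}(3+\psi_b).$$
Multiplying on both sides by $D_x\oplus D_y$ and using (15) gives $\|D_xW'D_y\|\le6e^2\sigma$.

The absolute row and column sums of $E'-E$ are at most $4\sigma^2$. So $\|E'-E\|\le4\sigma^2$.

Next,
$$\|(D_x-\mathbf I)E\|^2=\Big\|\sum_a(x_a-1)^2E^Te_ae_a^TE\Big\|.$$
The summands are independent, and (12) applies with $u=2\sigma^2$ and $\beta=4\rho$. Since $\rho L\le\theta L\le\sigma^2$, we get $\|(D_x-\mathbf I)E\|\le C\sigma$. In the same way, $\|E(D_y-\mathbf I)\|\le C\sigma$.

By (16), $\|W_0\|\le C\sigma$. We fix $\sigma$ small enough that this is at most $\frac12$.

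*Step 3: linear images of $W_0$.* Let $G$ be an orthogonal projection on $\mathbb R^{n_B}$ with diagonal at most $g$, where $g\ge\rho$. Let $\operatorname{mat}$ be any fixed reshaping of vectors in $\mathbb R^{n_B}$. Let $K_a$ be any fixed matrices of a common size, with dimensions at most $n_A$, such that $\sum K_aK_a^T$ and $\sum K_a^TK_a$ have norm at most $\kappa^2$. Put
$$\Phi(X)=\sum_aK_a\otimes\operatorname{mat}(GX^Te_a).$$
We claim that, except with probability $N^{-10}$,
$$\|\Phi(W_0)\|\le C\kappa\sqrt g\,L^{3/2}. \tag{17}$$

Apply Lemma 6 to the dilation of $\Phi(W_0)$, which is centered. Resampling changes $\delta_{ab}$ with conditional probability at most $\delta_{ab}+p$. Such a change multiplies the other entries of row $a$ and column $b$ of $Y_0$ by $1+s_{ab}$, where $s_{ab}=\pm z_{ab}/\xi_{ab}$. So $Y_0$ changes by
$$t_{ab}\,e_ae_b^T+s_{ab}\,e_ae_a^TY_0+s_{ab}\,Y_0e_be_b^T,\qquad s_{ab}^2\le z_{ab},\quad t_{ab}^2\le Cz_{ab}x_a^2.$$

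For symmetric matrices, $(X_1+X_2+X_3)^2\preceq3\sum X_k^2$. We may therefore bound the contributions of these three terms to $\mathsf V$ separately. We treat the block $\Phi(\cdot)\Phi(\cdot)^T$, since the other block is handled identically. We use (15) together with
$$\sum_b(\delta_{ab}+p)z_{ab}\le1+\phi_a,\qquad\sum_a(\delta_{ab}+p)z_{ab}\le1+\psi_b.$$
Write $\Theta_b=\operatorname{mat}(Ge_b)$, so that $\|\Theta_b\|^2\le g$.

- For the first term, $\Phi(e_ae_b^T)=K_a\otimes\Theta_b$. Its contribution has norm at most $Cg\|\sum_a(1+\phi_a)x_a^2K_aK_a^T\|\le Cg\kappa^2$.

- For the second, $\Phi(e_ae_a^TY_0)=x_aK_a\otimes\operatorname{mat}(Gv^a)$, where $v^a=D_y\widetilde Y^Te_a$. Its contribution has norm at most $C\kappa^2\max_a\|Gv^a\|^2$.

- For the third, let $R=D_x\widetilde Y$. Then $\Phi(Y_0e_be_b^T)=y_b(\sum_aR_{ab}K_a)\otimes\Theta_b$. Moreover,
$$\sum_b\Big(\sum_aR_{ab}K_a\Big)\Big(\sum_aR_{ab}K_a\Big)^T=\sum_{a_1,a_2}(RR^T)_{a_1a_2}K_{a_1}K_{a_2}^T\preceq\|R\|^2\sum_aK_aK_a^T.$$
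Its contribution has norm at most $Cg\kappa^2\|\widetilde Y\|^2$.

Altogether,
$$\|\mathsf V\|^{1/2}\le C\kappa\Big(\sqrt g+\sqrt g\,\|\widetilde Y\|+\max_a\|Gv^a\|\Big). \tag{18}$$

The moment form of (11), applied to $W'$ with $v,\beta\le C$, gives $[\![\widetilde Y]\!]\le CL$.

The coordinate $v^a_b=y_b\delta_{ab}h'_{ab}$ depends only on column $b$ of $\delta$. So the coordinates of $v^a$ are independent, and $|v^a_b|\le2e\,\delta_{ab}|h_{ab}|$. Hence $\|\mathbb Ev^a\|\le2e\sqrt\rho\le2e\sqrt g$. Also, (11) applies to $\sum_b(v^a_b-\mathbb Ev^a_b)Ge_b$ with $v=Cg$ and $\beta=C\sqrt g$. Thus $[\![Gv^a]\!]\le C\sqrt gL$.

Taking the maximum over $a$ costs a factor of at most $(2N)^{1/(2J)}\le C$, and so does bounding a trace by a spectral norm. Lemma 6 and (18) give $[\![\Phi(W_0)]\!]\le C\kappa\sqrt gL^{3/2}$. Markov's inequality with exponent $2J$ proves (17).

The construction is symmetric in rows and columns, so the analogue of (17) holds for $W_0^T$.

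*Step 4: the second bound in (14).* Take $G=P_B$, $g=\rho$, and $K_a$ as in (10). Then (17) and Lemma 1(2) give
$$\|Q_AW_0P_B\|_{(j)}\le C\sqrt\theta L^{3/2}.$$

Next let $Z=F_AW_0P_B$, and let $\operatorname{mat}$ be the trivial reshaping.

- For row $a_0$ of $Z$, use (17) with the scalars $K_a=(F_A)_{a_0a}$, $\kappa^2=2\theta$, $G=P_B$ and $g=\rho$.
- For column $b_0$ of $Z$, use its transpose with $K_b=(P_B)_{bb_0}$, $\kappa^2=\rho$, $G=F_A$ and $g=2\theta\ge\rho$.

So all rows and columns of $Z$ have norm at most $C\sqrt{\theta\rho}L^{3/2}$. Since $Z=ZP_B$, we also have $|Z_{ab}|\le\sqrt\rho\,\|Z^Te_a\|$. Hence $\|Z\|_\diamond\le C\sqrt\theta L^{3/2}$.

The terms $P_AW_0Q_B$ and $P_AW_0F_B$ are symmetric to these. A union bound over $O(N)$ events completes the proof. ∎

## Appendix E. Proof of Lemma 2

Set $C_0=\sigma^{-2}+1$. In all three cases, $p\ge p_0+\varepsilon\rho/2=p_0+Jq$. We may therefore couple $\Omega$ so that it contains independent sets $\Omega_0\sim\mathrm{Ber}(p_0)$ and $\Omega_1,\dots,\Omega_J\sim\mathrm{Ber}(q)$.

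Take $Y_0$ and $W_0$ from Lemma 8. Let $\eta=C\sqrt\theta L^{3/2}$ be the bound in (14), and let $\tau=\rho L/q\le4L^2/\varepsilon$. By (3),
$$\eta\le C\sqrt{c_\varepsilon}\,L^{-2},\qquad\tau\eta\le C\sqrt{c_\varepsilon}/\varepsilon,\qquad\sqrt\theta\,\tau\le C\sqrt{c_\varepsilon}/\varepsilon. \tag{19}$$
In particular, we may assume that the factor $C\sqrt\theta\,\tau$ in Lemma 7 is at most $1/e$. The last claim of that lemma, applied to $\Omega_1\subset\Omega$, gives (6).

We now run the golfing scheme on the range of $\mathscr S$ only. Put $Z_0=-\mathscr SW_0$, and for $t=1,\dots,J$ put
$$Y_t=q^{-1}\mathscr P_{\Omega_t}Z_{t-1},\qquad W_t=Y_t-Z_{t-1},\qquad Z_t=-\mathscr SW_t.$$
The matrix $Z_{t-1}$ is independent of $\Omega_t$. By Lemmas 7 and 8, with probability at least $1-N^{-5}$, we have (6), (14) and, for all $t$,
$$\|Z_t\|_\diamond\le e^{-t}\eta,\qquad\|\mathscr QW_t\|_{(j)}\le e^{-t}\eta,\qquad\|W_t\|\le C\tau e^{-t}\eta.$$

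Let $Y=\sum_{t=0}^JY_t$, which is supported on $\Omega$. Every $Z_t$ lies in the range of $\mathscr S$, and $\mathscr SY_t=Z_{t-1}-Z_t$ for $t\ge1$. Hence
$$\mathscr N_i(Y-E)=\sum_{t=0}^J\mathscr N_iW_t,\qquad\mathscr Q(Y-E)=\sum_{t=0}^J\mathscr QW_t,\qquad\mathscr S(Y-E)=-Z_J.$$
It follows that
$$\|\mathscr N_i(Y-E)\|_{(i)}\le1-\frac\varepsilon8+C\tau\eta,\qquad\|\mathscr Q(Y-E)\|_{(j)}\le2\eta,$$
and
$$\|Z_J\|_F\le\sqrt N\rho\,e^{-J}\eta\le\frac{\rho\eta}{\sqrt N}\le\eta\sqrt{q/2}.$$
The last step uses $\rho\le1$ and $4J\le\varepsilon N$. By (19), these bounds imply (7) when $c_\varepsilon$ is small enough. ∎
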